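\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ent}{\operatorname{ent}}

\title[Input-connectivity and distance to uncontrollability]{On sparsest input-connectivity and the distance to uncontrollability: a worst-case square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\keywords{structural controllability, distance to uncontrollability, input selection, cacti.}

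\begin{abstract}
Input-connections are commonly pruned subject only to structural controllability, which guarantees that some choice of weights gives a controllable system. We determine how far from uncontrollable that system can be made, for the worst pattern, when the weights lie in \([-1,1]\). Every structurally controllable pattern with \(d\) states has an explicit realization at distance at least \(e^{-6\sqrt d}/(4(d+1))\) from the uncontrollable pairs. The order \(\sqrt d\) of the exponent is optimal, even for strongly connected networks with a perfect matching. If \(t\le d/30\) further inputs may each be attached to a state of our choice, the worst-case exponent is of order \(d/(t+\sqrt d)\), up to an additive \(O(\log d)\). Thus an inverse polynomial distance can require \(\Omega(d/\log d)\) input-connections where structural controllability requires one. For acyclic networks, networks with a self-loop at every state, and directed leader--follower consensus networks, suitable weights give an inverse polynomial distance with no extra connection.
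\end{abstract}

\maketitle

\section{Introduction}

In a power grid, a team of robots or a social network, each connection between an external input and a state has a price. This has led to a large literature on controlling a network through as few connections as possible \cite{LSB,Ols,PKA,ZZ}. Dey, Balachandran and Chatterjee \cite{DBC} ask for the cheapest, or the sparsest, subset of a given set of input-connections that preserves structural controllability. They solve the problem for networks with a perfect matching, for strongly connected networks and for directed trees, and they give a \(2\)-approximation in general.

The resulting designs can be extremely sparse. A strongly connected network with a perfect matching needs one connection, whatever its size. Such a design is useful only if the pruned system is controllable with some room to spare, since a very small modelling error could otherwise destroy the property. Lin's theorem \cite{Lin}, on which the pruning rests, says that the distance to uncontrollability is positive for suitable weights. It does not say how large that distance can be.

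This article gives a quantitative form of Lin's theorem that is sharp in the worst case, and determines what additional input-connections can buy. Call the \emph{margin} of a pattern the largest distance to uncontrollability among its realizations with entries in \([-1,1]\). For structurally controllable patterns with \(d\) states we prove the following.
\begin{itemize}[label=\(\circ\),leftmargin=*]
\item The margin is always at least \(e^{-O(\sqrt d)}\). The weights come from one matching and one depth-first search (Theorem \ref{t:general}).
\item The margin can be as small as \(e^{-\Omega(\sqrt d)}\), even for a strongly connected network with a perfect matching (Theorem \ref{t:obstruction}). The bound holds for every choice of weights in \([-1,1]\), whether made by a designer or by nature.
\item With \(t\le d/30\) additional inputs, each attached to one freely chosen state, the worst-case value of \(\ln(1/\text{margin})\) is \(\Theta\big(d/(t+\sqrt d)\big)\), up to an additive \(O(\log d)\) (Corollary \ref{c:law}). The first \(\sqrt d\) extra connections therefore do not change the order of the exponent.
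\item The margin is inverse polynomial if the network is acyclic or if every state has a self-loop. In the second case the weights can even be those of a directed consensus protocol (Theorems \ref{t:loops} and \ref{t:general}).
\end{itemize}

In \S\ref{s:problem} we state the problems and discuss earlier work, and \S\ref{s:background} collects the graph theory that we use. The results are in \S\ref{s:main}, examples are in \S\ref{s:examples}, and the proofs are in \S\ref{s:appendix}.

\section{Problem Formulation}\label{s:problem}

We write \(\norm{\cdot}\) for the Euclidean norm of a vector and the spectral norm of a matrix, and \(\norm{\cdot}_1\) for the sum of the moduli of the entries of a vector. The transpose \(y^\top\) is taken without conjugation.

\subsection{Model of the linear system}
Consider
\[
\dot x=\bar Ax+\bar Bu,\qquad \bar A\in\R^{d\times d},\quad \bar B\in\R^{d\times m}.
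\]
A \emph{pattern} is a pair \(A\in\{0,\star\}^{d\times d}\), \(B\in\{0,\star\}^{d\times m}\). A \emph{realization} replaces each \(\star\) by a real number, possibly zero. The pattern is \emph{structurally controllable} if it has a controllable realization. Its digraph \(G(A,B)\) has an edge \(v_j\to v_i\) when \(A_{ij}=\star\) and an edge \(u_j\to v_i\) when \(B_{ij}=\star\). Edges of the second kind are \emph{input-connections}, and \(G(A)\) is the subgraph on the states. We regard the entries of a realization as edge weights.

The \emph{distance to uncontrollability} \(\mu(\bar A,\bar B)\) is the least norm of a complex perturbation of \([\bar A,\bar B]\) that destroys controllability \cite{Pai}. By Eising's formula \cite{Eis},
\begin{equation}\label{e:eising}
\mu(\bar A,\bar B)=\min_{\lambda\in\C}\ \min_{y\in\C^d,\ \norm y=1}\ \norm{y^\top[\bar A-\lambda I,\ \bar B]}.
\end{equation}
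We call \(y^\top[\bar A-\lambda I,\bar B]\) the \emph{residual} of \(y\) at \(\lambda\). It has one entry for each vertex of \(G(A,B)\). The \emph{margin} of the pattern is
\[
\mu^*(A,B)=\max\big\{\mu(\bar A,\bar B)\ :\ (\bar A,\bar B)\text{ realizes }(A,B)\text{ with entries in }[-1,1]\big\}.
\]
Some normalization is necessary because \(\mu\) is homogeneous. The margin is positive exactly when the pattern is structurally controllable. Since \(\mu\) is continuous, requiring nonzero weights on all edges would not change the supremum.

\subsection{Problem statement}
Let \((A,B)\) be structurally controllable, and give each input-connection a non-negative cost. Let \(\mathcal K\) be the set of patterns \(B'\) obtained from \(B\) by deleting connections for which \((A,B')\) is still structurally controllable. Let \(\norm{B'}_w\) be the total cost of \(B'\). Problem \((\mathcal P_1)\) of \cite{DBC} is to minimize \(\norm{B'}_w\) over \(\mathcal K\). Its quantitative version, for \(\eta>0\), is
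\begin{equation}\tag{\(\mathcal P_\eta\)}\label{Peta}
\operatorname*{minimize}_{B'\in\mathcal K}\ \norm{B'}_w\qquad\text{subject to}\qquad\mu^*(A,B')\ge\eta .
\end{equation}
\noindent\textbf{Problems:}
\begin{itemize}[label=\(\circ\),leftmargin=*]
\item Up to which \(\eta\) does the constraint in \eqref{Peta} hold automatically?
\item Beyond that threshold, how many extra input-connections does it require in the worst case?
\end{itemize}

\noindent\textbf{Related work:} The selection problems in \cite{LSB,Ols,PKA,ZZ,DBC} treat controllability as a yes-or-no property. Cowan et al.\ \cite{Cow} pointed out that a single input signal suffices once every state has a self-loop, and questioned the practical meaning of such counts. Sun and Motter \cite{SM} and Pasqualetti, Zampieri and Bullo \cite{PZB} showed that few inputs can lead to very ill-conditioned Gramians. The choice of edge weights to improve the Gramian is studied in \cite{BPZ,BPPP}. These articles measure control energy, whereas \(\mu\) measures tolerance to errors in the model.

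Distances to uncontrollability under structured perturbations of a given numerical system are studied by Karow and Kressner \cite{KK}. The closest work for networks is that of Bianchin, Frasca, Gasparri and Pasqualetti \cite{BFGP}, who treat the dual problem for perturbations of prescribed edges, with given or random weights. Here the perturbation is arbitrary and the weights range over all bounded realizations. We know of no earlier subexponential guarantee for \(\mu^*\) valid for all structurally controllable patterns, and of no earlier example in which \(\mu^*\) is superpolynomially small but positive.

Three classical ideas enter the proofs. The decomposition into cacti is due to Lin \cite{Lin}; see also \cite{May}. Geometric nodes of ratio \(e^{-1/\sqrt n}\) come from Newman's rational approximation of \(\abs x\) \cite{New}. Reordering Chebyshev nodes to keep partial products moderate is a device from iterative methods \cite{LF}.

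\section{Background}\label{s:background}

A state is \emph{accessible} if a directed path leads to it from an input. A \emph{system of distinct representatives} (SDR) is a set of edges of \(G(A,B)\) with exactly one edge entering each state and at most one edge leaving each vertex. An SDR can be found by bipartite matching. We say that \(A\) \emph{has a perfect matching} if some SDR uses no input-connection.

\begin{theorem}[\cite{Lin,SP}]\label{t:lin}
A pattern is structurally controllable if and only if every state is accessible and an SDR exists.
\end{theorem}

An SDR partitions the vertices into \emph{cycles}, which may be self-loops, and \emph{stems}. A stem is a path that starts at an input and may consist of that input alone. We call both kinds \emph{blocks}.

Suppose that all states are accessible, and regard the stems as attached. As long as some cycle is unattached, there is an edge from an attached block to an unattached cycle \(C\). Choose one and attach \(C\). This edge is the \emph{entry edge} of \(C\). Its head is the \emph{entry} \(\ent(C)\), and its tail is the \emph{anchor} of \(C\). The SDR and the entry edges form vertex-disjoint \emph{cacti}, one for each input. The blocks of a cactus form a tree rooted at the stem, in which the parent of a cycle is the block containing its anchor.

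Our constructions give weight zero to all edges outside the cacti. The system then splits into independent single-input systems, and \(\mu\) is the least of their distances to uncontrollability. It is therefore enough to analyse one cactus.

\section{Main Results}\label{s:main}

\subsection{Systems with self-loops}
\begin{assumption}\label{a:loops}
Every diagonal entry of \(A\) is \(\star\).
\end{assumption}
This holds whenever each state has dynamics of its own, as in the power grid model of \cite{DBC}. Taking the self-loops as the SDR, the entry edges form a spanning forest rooted at the inputs. Let \(\pi(v)\) be the parent of the state \(v\) in this forest.

\begin{theorem}\label{t:loops}
Let \((A,B)\) be structurally controllable and let Assumption \ref{a:loops} hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item \(\mu^*(A,B)\ge 1/(2d(d+1))\).
\item There are gains \(\omega_v\in(0,1]\) for which the leader--follower system
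\[
\dot x_v=\omega_v\,(x_{\pi(v)}-x_v)
\]
has \(\mu\ge(2d)^{-K}\), where \(K\) is an absolute constant. Here \(x_{\pi(v)}\) is the input signal when \(\pi(v)\) is an input.
\end{enumerate}
\end{theorem}

\subsection{Strongly connected systems with perfect matching}\label{ss:obstruction}
For structural controllability, any perfect matching serves as well as the self-loops. For the margin this is false, even with strong connectivity.

The network \(\mathcal N(N,k)\) has a state \(v_0\) with a self-loop, called the \emph{hub}, and \(N\) disjoint \emph{branches}. Each branch consists of
\begin{itemize}[label=\(\circ\),leftmargin=*]
\item a \emph{ring} \(r_1\to r_2\to\dots\to r_{2k}\to r_1\),
\item a \emph{chain} \(s_1\to s_2\to\dots\to s_k\), with a self-loop at each \(s_j\),
\item a \emph{triangle} \(t_1\to t_2\to t_3\to t_1\),
\end{itemize}
together with the edges \(v_0\to r_1\), \(r_k\to s_1\), \(s_k\to t_1\) and \(t_3\to v_0\). To reach any larger number of states, we add states that have a self-loop and edges to and from the hub. The network is strongly connected and has a perfect matching. One input-connection at the hub therefore makes it structurally controllable.

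\begin{theorem}\label{t:obstruction}
Let \(d\ge1100\) and \(0\le t\le d/30\) be integers. Let \(A\) be the pattern of \(\mathcal N(N,k)\), padded to \(d\) states, where
\[
N=t+\lceil\sqrt d\,\rceil+1,\qquad k=\Big\lfloor\frac{d-1}{3N}\Big\rfloor-1 .
\]
Let \(B\) be any input pattern, with any number of inputs, that has at most \(t\) input-connections to states other than the hub. Then
\[
\mu^*(A,B)\le5\exp\Big(-\frac{d}{130\,(t+\sqrt d)}\Big).
\]
\end{theorem}

The branches compete for values of \(\abs\lambda\). The chain has real eigenvalues, while the triangle has a non-real one. This forces the ring to amplify signals on an annulus whose radii differ by a constant factor. Two branches fed only by the hub cannot amplify at the same \(\lambda\), so the annuli are pushed geometrically towards the origin.

\subsection{General case}
The following algorithm shows that no pattern is substantially worse than the case \(t=0\) of Theorem \ref{t:obstruction}.

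\begin{algorithm}[h]
\KwIn{a structurally controllable pattern \((A,B)\)}
\KwOut{a realization \((\bar A,\bar B)\) with entries in \([0,1]\)}
Find an SDR and form the cacti. Let \(c\) be the number of cycles, and put \(\delta=1/\sqrt{\max\{c,1\}}\).\\
Traverse the stem of each cactus. To \emph{traverse} a block, visit its vertices in order, starting at its input or entry. Immediately after visiting a vertex, traverse each cycle anchored there.\\
In each cactus keep a counter, initially \(0\). Increase it by one whenever the traversal of a cycle begins or ends. Let \(\tau(v)\) be its value when \(v\) is visited.\\
Give weight \(e^{-\delta\tau(v)}\) to each cactus edge entering the state \(v\), and weight \(0\) to all other edges.
\caption{Weights with a guaranteed distance to uncontrollability}\label{alg}
\end{algorithm}

\begin{theorem}\label{t:general}
Let \((A,B)\) be structurally controllable. If Algorithm \ref{alg} is run with an SDR having \(c\) cycles, then
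\[
\mu(\bar A,\bar B)\ \ge\ \frac{e^{-6\sqrt c}}{4(d+1)}\ \ge\ \frac{e^{-6\sqrt d}}{4(d+1)}.
\]
\end{theorem}

Once the SDR is known, the cacti and the levels \(\tau(v)\) are found in linear time. The bound is inverse polynomial whenever \(c=O(\log^2d)\), and \(c=0\) when \(G(A)\) is acyclic.

\subsection{Additional input-connections}
For a set \(S\) of states, let \(I_S\) be the pattern of \(\abs S\) new inputs, one attached to each state of \(S\).

\begin{theorem}\label{t:extra}
Let \((A,B)\) be structurally controllable, let \(w_v\ge0\) be the cost of attaching a new input to the state \(v\), and let \(h\) be a positive integer. One can find in polynomial time a set \(S\) of states such that
\[
\sum_{v\in S}w_v\le\frac1h\sum_vw_v\qquad\text{and}\qquad\mu^*\big(A,[B,\ I_S]\big)\ge d^{-4}e^{-25h}.
\]
\end{theorem}

Define
\[
E(d,t)=\max_{(A,B)}\ \min_{B'}\ \ln\frac1{\mu^*(A,B')}.
\]
The maximum is over structurally controllable patterns with \(d\) states. The minimum is over patterns \(B'\) obtained from \(B\) by adding at most \(t\) input-connections, from old or new inputs.

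\begin{corollary}\label{c:law}
For integers \(d\ge1100\) and \(0\le t\le d/30\),
\[
\frac{d}{130\,(t+\sqrt d)}-2\ \le\ E(d,t)\ \le\ \frac{52\,d}{t+\sqrt d}+4\ln d .
\]
In particular, the least margin of a structurally controllable pattern with \(d\) states is \(e^{-\Theta(\sqrt d)}\).
\end{corollary}

\begin{corollary}\label{c:design}
Problems \eqref{Peta} and \((\mathcal P_1)\) have the same feasible set in each of these cases:
\begin{itemize}[label=\(\circ\),leftmargin=*]
\item \(\eta\le e^{-6\sqrt d}/(4(d+1))\);
\item Assumption \ref{a:loops} holds and \(\eta\le1/(2d(d+1))\);
\item \(G(A)\) is acyclic and \(\eta\le1/(4(d+1))\).
\end{itemize}
On the other hand, fix \(K>0\) and put \(\eta=d^{-K}\). For all large \(d\) there is a strongly connected instance with a perfect matching and unit costs in which \((\mathcal P_1)\) has value \(1\) and \eqref{Peta} has value \(\Omega(d/\log d)\).
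\end{corollary}

\begin{remark}\label{r:real}
The square-root law also holds if only real perturbations are allowed. For entries in \([-1,1]\) and \(\mu\le1\), the real distance to uncontrollability lies between \(\mu\) and \(5d\sqrt\mu\).
\end{remark}

\begin{remark}
Theorems \ref{t:loops}, \ref{t:general} and \ref{t:extra} concern well-chosen weights. Other realizations of the same pattern can be much worse, as Example 2 shows. We also do not give a method for estimating \(\mu^*\) sharply on each individual pattern.
\end{remark}

\section{Illustrative examples}\label{s:examples}

\noindent\textit{Example 1}: In Example 1 of \cite{DBC}, the optimal design keeps \(u_1\to v_3\), \(u_2\to v_7\) and \(u_3\to v_{10}\). The cycles \((v_3,v_2,v_1)\), \((v_4,v_5,v_6)\), \((v_7,v_8)\) and \((v_{10},v_9)\) form an SDR, so \(\delta=1/2\). Anchor the second cycle at \(v_3\) and the others at their inputs. Algorithm \ref{alg} traverses the cactus of \(u_1\) as follows:
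\[
\begin{array}{c|ccccccc}
v&u_1&v_3&v_4&v_5&v_6&v_2&v_1\\ \hline
\tau(v)&0&1&2&2&2&3&3
\end{array}
\]
The weights on the first cycle are not constant. They drop after \(v_3\), and the weight of the cycle anchored at \(v_3\) lies in the gap. This nesting is what the proof of Theorem \ref{t:general} uses.

\medskip
\noindent\textit{Example 2}: Let one input feed the first states of two directed paths, each with \(d/2\) states and a self-loop at every state. Give the loops distinct weights in \([-1/2,1/2]\) and give all other edges weight \(1\). This realization is controllable. Take \(\lambda=0\), put \(y=1\) and \(y=-1\) at the two first states, and extend \(y\) so that its residual vanishes except at the two last states. The two remaining entries have modulus at most \(2^{-d/2}\), so \(\mu\le2^{-d/2}\). By Theorem \ref{t:loops}, other weights on the same pattern give \(\mu\ge1/(2d(d+1))\).

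\section{Appendix}\label{s:appendix}

In the proofs of Theorems \ref{t:loops}, \ref{t:general} and \ref{t:extra} we consider one cactus, with input \(u\) and at most \(d\) states. We fix \(\lambda\) and \(y\), denote the residual by \(\eps\), and put \(z_v=\omega_vy_v\) for suitable positive weights \(\omega_v\). We also put \(z_u=0\). If \(\max_v\abs{z_v}\le L\norm\eps_1\), then
\begin{equation}\label{e:norms}
\norm\eps\ \ge\ \frac{\min_v\omega_v}{(d+1)L}\,\norm y ,
\end{equation}
because \(y\) and \(\eps\) each have at most \(d+1\) entries.

\medskip
\textit{Proof of Theorem \ref{t:loops}}: Let \(a_v\) be the weight of the loop at \(v\), and let \(\omega_v\) be the weight of \(\pi(v)\to v\). Put \(\xi_v=(\lambda-a_v)/\omega_v\) and \(\xi_u=0\). The residual satisfies
\begin{equation}\label{e:tree}
\sum_{w:\ \pi(w)=v}z_w-\xi_vz_v=\eps_v\qquad\text{for every vertex }v.
\end{equation}

(a) Let \(i_v\ge1\) be the position of the state \(v\) in a preorder of the states of the tree, and let \(n_v\) be the size of its subtree. Let \(a_v\) be the midpoint and \(\omega_v=n_v/(2d)\) the radius of the interval
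\[
\big(-(i_v+n_v-1)/d,\ -(i_v-1)/d\big).
\]
Two open discs having such intervals as diameters are nested if one state descends from the other, and are disjoint otherwise. Hence \(u\) and the states with \(\abs{\xi_v}<1\) form a path \(P\) starting at \(u\).

For \(v\notin P\), equation \eqref{e:tree} and induction from the leaves bound \(\abs{z_v}\) by the sum of \(\abs{\eps_w}\) over the subtree of \(v\). For a state \(v\in P\), equation \eqref{e:tree} at \(\pi(v)\) and induction along \(P\) bound \(\abs{z_v}\) by the sum of \(\abs{\eps_w}\) outside that subtree. Now apply \eqref{e:norms} with \(L=1\).

(b) Choose \(n=2^r\) with \(\max\{2,d\}\le n\le2d\). For \(0\le j<n\), let \(j'\) be obtained by reversing the \(r\) binary digits of \(j\). Put
\[
\theta_j=\frac{(4j'+1)\pi}{2n},\qquad\zeta_j=e^{\mathrm i\theta_j},\qquad\nu_j=\sin^2(\theta_j/2).
\]
The \(\zeta_j\) are the \(n\)th roots of \(\mathrm i\), and \(\prod_j(1-x/\nu_j)=T_n(1-2x)\), where \(T_n\) is the Chebyshev polynomial. The \(\nu_j\) and their mutual distances are at least \(1/(4n^2)\).

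On a dyadic interval of \(2^a\) indices, the \(\zeta_j\) are a rotated copy of the \(2^a\)th roots of unity. Every interval \(J\) of indices is a disjoint union of at most \(2r\) dyadic intervals. Therefore \(\prod_{j\in J}\abs{\zeta-\zeta_j}\le n^2\) whenever \(\abs\zeta=1\). Since \(\prod_j\abs{1-\zeta_j}=\sqrt2\), it follows that \(\prod_{j\in J}\abs{1-\zeta_j}\ge n^{-4}\). The identity
\[
\abs{1-\nu_l/\nu_j}=\frac{\abs{\zeta_l-\zeta_j}\,\abs{\bar\zeta_l-\zeta_j}}{\abs{1-\zeta_j}^2}
\]
then gives \(\prod_{j\in J}\abs{1-\nu_l/\nu_j}\le n^{12}\). Differentiating \(T_n(1-2x)\) at \(\nu_l\) gives \(\prod_{j\ne l}\abs{1-\nu_l/\nu_j}\ge2n\nu_l\ge n^{-2}\). Once \(l\) is removed, \(J\) consists of at most two intervals and its complement of at most three. Thus
\[
n^{-38}\le\prod_{j\in J\setminus\{l\}}\abs{1-\nu_l/\nu_j}\le n^{24}.
\]

Let \(j(v)\) be the depth of the state \(v\), with depth \(0\) for the children of \(u\). Give the states distinct numbers \(s(v)\in\{0,\dots,d-1\}\). Put \(\rho=n^{-4}/100\), \(\omega_v=\nu_{j(v)}-s(v)\rho\) and \(a_v=-\omega_v\). The gains are at least \(1/(5n^2)\), and any two differ by at least \(\rho\). Suppose that \(\abs{\lambda+\nu_l}\le n\rho\) and \(j(v)\ne l\). Then the numerator and denominator of \(\xi_v=(\lambda+\omega_v)/\omega_v\) are within relative error \(1/(10n)\) of \(\nu_{j(v)}-\nu_l\) and \(\nu_{j(v)}\). Consequently, for every directed path \(Q\) of states in the tree,
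\begin{equation}\label{e:cheb}
n^{-39}\le\prod_{v\in Q,\ j(v)\ne l}\abs{\xi_v}\le n^{25}\qquad\text{if }\abs{\lambda+\nu_l}\le n\rho .
\end{equation}

Now let \(\lambda\) be arbitrary. At most one state \(p\) has \(\abs{\lambda+\omega_p}<\rho/2\). Put \(p=u\) if there is none, and let \(P\) be the path from \(u\) to \(p\). If \(Q\) avoids \(p\), expand \(\prod_{v\in Q}\xi_v^{-1}\) in partial fractions in \(\lambda\). By \eqref{e:cheb} each residue has modulus at most \(n^{39}\), so the product has modulus at most \(L_0=2n^{40}/\rho\).

Solving \eqref{e:tree} from the leaves now bounds \(\abs{z_v}\), for \(v\notin P\), by \(L_0\) times the sum of \(\abs{\eps_w}\) over the subtree of \(v\). Solving forwards along \(P\) multiplies these terms, and the \(\eps_w\) with \(w\in P\), by products of \(\xi_v\) over subpaths of \(P\setminus\{u,p\}\). These products have modulus at most \(n^{25}\) by \eqref{e:cheb}. Hence \eqref{e:norms} applies with \(L=n^{25}L_0\), which is polynomial in \(d\). \qed

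\medskip
\textit{Proof of Theorem \ref{t:obstruction}}: The hypotheses give \(k\ge4\) and
\[
k\ge\frac{d}{3.25\,(t+\sqrt d)}-2 .
\]
By continuity it suffices to consider a realization with nonzero weights in \([-1,1]\) and \(\mu=\mu(\bar A,\bar B)>0\). If \(\mu<4e^{-k/40}\), the assertion follows. So assume that
\begin{equation}\label{e:assume}
e^{-k/20}\le\mu^2/16 .
\end{equation}
Call a branch \emph{free} if it receives no input-connection. At least \(N-t\) branches are free. In Steps 1--3 we fix one of them. The residual of a vector supported on this branch vanishes outside the branch and the hub.

\emph{Step 1: a bound for the ring and for the chain.} Let \(X\) be the ring or the chain. One edge enters \(X\). Call its tail the \emph{source}; this is \(v_0\) for the ring and \(r_k\) for the chain. The \emph{exit} of \(X\) is \(r_k\) or \(s_k\), respectively.

For \(\lambda\ne0\) there is a vector \(y^X(\lambda)\), supported on \(X\), whose residual is \(1\) at the source and vanishes elsewhere, except at the exit. Indeed, the condition at the source fixes the first coordinate, which has modulus at least \(1\). We then solve forwards up to the exit, and on the ring also backwards from \(r_{2k}\) to \(r_{k+1}\). In particular \(\norm{y^X(\lambda)}\ge1\). The residual \(R_X(\lambda)\) at the exit has the form
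\[
R_{\rm ring}(\lambda)=\alpha\lambda^k+\beta\lambda^{-k},\qquad R_{\rm chain}(\lambda)=\gamma\prod_{j=1}^k(\lambda-a_j),
\]
where \(\alpha,\beta,\gamma\) are constants and the \(a_j\) are the loop weights of the chain.

Let \(Y\) be the part of the branch after \(X\). For the chain it is the triangle. For the ring it is the union of the chain and the triangle, which we call the \emph{tail}. Say that \(\lambda\ne0\) is \emph{resonant} for \(Y\) if some unit vector \(y'\) supported on \(Y\) has a residual whose restriction to \(Y\) has norm at most \(\mu/2\). Every nonzero eigenvalue of the principal submatrix on \(Y\) is resonant. We claim that
\begin{equation}\label{e:resonant}
\abs{R_X(\lambda)}\le2/\mu\qquad\text{if \(\lambda\) is resonant for }Y.
\end{equation}
Outside \(Y\), the residual of \(y'\) has a single entry \(g\), at the exit of \(X\), and \(\abs g\le1\). If \(R_X(\lambda)\ne0\), put \(y=y'-g\,y^X(\lambda)/R_X(\lambda)\). Then \(\norm y\ge1\), and the residual of \(y\) has norm at most \(\mu/2+1/\abs{R_X(\lambda)}\). Now \eqref{e:eising} gives \eqref{e:resonant}.

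\emph{Step 2: the tail has resonant points \(\lambda_1,\lambda_2\) with \(\frac54\abs{\lambda_1}\le\abs{\lambda_2}\le1\).} The eigenvalues of the triangle are the cube roots of a nonzero real number. One of them, \(\zeta\), satisfies \(\abs{\operatorname{Re}\zeta}=\abs\zeta/2\) and \(0<\abs\zeta\le1\). Both \(\zeta\) and the \(a_j\) are eigenvalues of the tail. If some \(\abs{a_j}\ge\frac54\abs\zeta\), take \(\lambda_1=\zeta\) and \(\lambda_2=a_j\).

Otherwise, for each \(j\) put \(a=\operatorname{sgn}(\operatorname{Re}\zeta)\,a_j/\abs\zeta\), so that \(\abs a<\frac54\). Then
\[
\frac{\abs{\zeta/2-a_j}^2}{\abs{\zeta-a_j}^2}=\frac{1/4-a/2+a^2}{1-a+a^2}\le\frac{19}{21}<e^{-1/10}.
\]
The first inequality is equivalent to \((a-\frac54)(2a+11)\le0\). Since \(\zeta\) is resonant for the triangle, \eqref{e:resonant} and \eqref{e:assume} give
\[
\abs{R_{\rm chain}(\zeta/2)}\le e^{-k/20}\abs{R_{\rm chain}(\zeta)}\le\mu/8 .
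\]
Normalizing \(y^{\rm chain}(\zeta/2)\) shows that \(\zeta/2\) is resonant for the tail. Take \(\lambda_1=\zeta/2\) and \(\lambda_2=\zeta\).

\emph{Step 3: there is a positive integer \(j\) with \(\abs{R_{\rm ring}(e^{-j/10})}\le\mu/2\).} Put \(U=\alpha\lambda_2^k\), \(V=\beta\lambda_1^{-k}\) and \(\theta=(\lambda_1/\lambda_2)^k\). Then \(\abs\theta\le(4/5)^4<1/2\). By \eqref{e:resonant}, both \(\abs{U+\theta V}\) and \(\abs{\theta U+V}\) are at most \(2/\mu\). Hence \(\abs U,\abs V\le4/\mu\). For \(e^{1/20}\abs{\lambda_1}\le\lambda\le e^{-1/20}\abs{\lambda_2}\) we obtain
\[
\abs{R_{\rm ring}(\lambda)}\le\abs U\Big(\frac\lambda{\abs{\lambda_2}}\Big)^k+\abs V\Big(\frac{\abs{\lambda_1}}\lambda\Big)^k\le\frac8\mu e^{-k/20}\le\frac\mu2 .
\]
Here \(\ln\lambda\) ranges over an interval of negative numbers of length at least \(\ln\frac54-\frac1{10}>\frac1{10}\). This interval contains some \(-j/10\). Assign the number \(e^{-j/10}\) to the branch.

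\emph{Step 4: counting the branches.} Suppose that two free branches are assigned numbers \(\lambda',\lambda''\) with \(\abs{\lambda'-\lambda''}\le\mu/4\). Let \(y'\) be \(y^{\rm ring}(\lambda')\) for the first branch, and let \(y''\) be \(y^{\rm ring}(\lambda'')\) for the second. The residual of \(y'-y''\) at \(\lambda'\) vanishes at the hub. Its norm is at most \(\frac\mu2\norm{y'}\) on the first branch and at most \(\frac{3\mu}4\norm{y''}\) on the second. This contradicts \eqref{e:eising}.

The assigned numbers are therefore distinct, and at most one of them lies in \((0,\mu/4]\). Hence \(\sqrt d\le N-t-1\le10\ln(4/\mu)\). This gives \(\mu\le4e^{-\sqrt d/10}\), which implies the assertion. \qed

\medskip
Theorems \ref{t:general} and \ref{t:extra} rest on a common estimate. Suppose that every cactus edge entering the state \(v\) has the same weight \(\omega_v>0\). Put \(\omega_u=1\) and \(\xi_v=\lambda/\omega_v\). We may assume \(\lambda\ne0\), since a uniform lower bound on the residual extends to \(\lambda=0\) by continuity.

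Write each block as \(v_1,\dots,v_k\), starting at its entry, and put \(v_{k+1}=v_1\). We do this for the stem too, taking \(u\) as its entry. Since \(z_u=0\), the residual satisfies on every block
\begin{equation}\label{e:block}
z_{v_{l+1}}-\xi_{v_l}z_{v_l}+\sum_{C\text{ anchored at }v_l}z_{\ent(C)}=\eps_{v_l},\qquad 1\le l\le k .
\end{equation}

Choose a vertex \(p\), the \emph{pivot}. The \emph{spine} is the path in the tree of blocks from the stem to the block containing \(p\). The \emph{exit} of a spine block is the anchor of the next spine block, or \(p\) for the last one. For a spine block \(C\) with exit \(v_i\), put
\[
\kappa_C=\prod_{l\le i,\ v_l\ne p}\max\{1,\abs{\xi_{v_l}}\}\ \prod_{l>i}\max\{1,\abs{\xi_{v_l}}^{-1}\},\qquad g_C=\big(1+\min\{1,\abs{\xi_{v_1}}\}\big)\kappa_C .
\]
For any cycle \(C\), put \(q_C=\min\{\abs{\xi_{\ent(C)}},\abs{\xi_{\ent(C)}}^{-1}\}\).

\begin{lemma}\label{l:sweep}
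Suppose that every cycle \(C\) off the spine has \(q_C<1\), and has either \(\abs{\xi_v}\le1\) at all its vertices or \(\abs{\xi_v}\ge1\) at all its vertices. Let \(G\) be the product of the \(g_C\) over the spine. Let \(H\ge1\) be the largest product of the numbers \((1-q_C)^{-1}\) along a descending, possibly empty, path of blocks off the spine. Then \(\max_v\abs{z_v}\le GH\norm\eps_1\).
\end{lemma}

\textit{Proof of Lemma \ref{l:sweep}}: Let \(f_v\) be \(\eps_v\) minus the sum of \(z_{\ent(C)}\) over the cycles \(C\) off the spine that are anchored at \(v\). Put \(F_C=\sum_{v\in C}\abs{f_v}\). At every vertex that is not an exit, \eqref{e:block} reads
\begin{equation}\label{e:step}
z_{v_{l+1}}=\xi_{v_l}z_{v_l}+f_{v_l}.
\end{equation}

Let \(C\) be off the spine and let \(v\in C\). Apply \eqref{e:step} once around \(C\), forwards if all \(\abs{\xi_{v_l}}\le1\) and backwards otherwise. This gives \(\abs{z_v}\le q_C\abs{z_v}+F_C\), and so \(\abs{z_v}\le F_C/(1-q_C)\). By induction from the leaves, \(\abs{z_v}\) is at most \(H\) times the sum of \(\abs{\eps_w}\) over \(C\) and its descendants. This proves the bound off the spine. It also shows that the sum of \(F_C\) over the spine is at most \(H\norm\eps_1\).

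Now let \(C\) be a spine block with exit \(v_i\), and put \(Z=\abs{z_{v_1}}\). Starting from \(z_{v_1}=z_{v_{k+1}}\), use \eqref{e:step} forwards up to the exit and backwards down to its successor. We get
\[
\abs{z_{v_j}}\le\kappa_C\Big(Z+\sum_{l<j}\abs{f_{v_l}}\Big)\ \ (j\le i),\qquad
\abs{z_{v_j}}\le\kappa_C\Big(Z+\sum_{l=j}^k\abs{f_{v_l}}\Big)\ \ (i<j\le k+1).
\]
If \(C\) is followed on the spine by \(C'\), the forward calculation also gives
\[
\abs{\xi_{v_i}z_{v_i}}\le\kappa_C\Big(\min\{1,\abs{\xi_{v_1}}\}\,Z+\sum_{l<i}\abs{f_{v_l}}\Big),
\]
and \eqref{e:block} at the exit reads \(z_{\ent(C')}=f_{v_i}+\xi_{v_i}z_{v_i}-z_{v_{i+1}}\). Thus \(\abs{z_v}\le g_C(Z+F_C)\) on \(C\) and at \(\ent(C')\). Since \(Z=0\) for the stem and every \(g_C\ge1\), induction along the spine completes the proof. \qed

\medskip
The function \(\varphi(x)=-\ln(1-e^{-x})\) is decreasing and convex on \((0,\infty)\), and its integral is \(\pi^2/6\). Hence, for \(\delta>0\),
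\begin{equation}\label{e:newman}
\sum_{j\ge1}\varphi(\delta j)\le\sum_{j\ge1}\varphi\big(\delta(j-\tfrac12)\big)\le\frac{\pi^2}{6\delta}.
\end{equation}

\textit{Proof of Theorem \ref{t:general}}: Order the vertices as they are visited. The levels \(\tau(v)\) are nondecreasing in this order and lie between \(0\) and \(2c\). The entry of a cycle is the first vertex of its level, and all vertices of that level belong to that cycle. In particular, the entries of different cycles have different levels. Finally, a cycle and its descendants occupy an interval of the order.

Write \(\abs\lambda=e^{-\delta x}\) with \(x\in\R\), so that \(\abs{\xi_v}=e^{\delta(\tau(v)-x)}\). If the entry of some cycle has level in \([x,x+\frac12)\), let \(p\) be that entry. Otherwise let \(p\) be the last vertex of level at most \(x\), or \(u\) if there is none. In each case:
\begin{enumerate}[label=(\roman*),leftmargin=*]
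\item \(\abs{\xi_v}\le1\) for all \(v\) before \(p\), and \(\abs{\xi_v}\ge1\) for all \(v\) after \(p\);
\item a cycle whose entry has level in \((x-\frac12,x+\frac12)\) contains \(p\).
\end{enumerate}

A cycle off the spine lies entirely before \(p\) or entirely after it. By (i) and (ii), it satisfies the hypothesis of Lemma \ref{l:sweep}. On a spine block, the vertices up to the exit come no later than \(p\), and the remaining vertices come after \(p\). Hence \(\kappa_C=1\) on the whole spine.

The stem and the block containing \(p\) each have \(g_C\le2\). The entry of any other spine block precedes \(p\), so that block has \(g_C=1+q_C\le(1-q_C)^{-1}\). Therefore
\[
GH\le4\prod_{\text{cycles }C\not\ni p}(1-q_C)^{-1},\qquad q_C=e^{-\delta\abs{\tau(\ent(C))-x}} .
\]
The levels in this product are distinct integers at distance at least \(\frac12\) from \(x\). Applying \eqref{e:newman} on each side of \(x\) gives \(GH\le4e^{\pi^2/(3\delta)}\). Since \(\min_v\omega_v\ge e^{-2\delta c}\), Lemma \ref{l:sweep} and \eqref{e:norms} give, for \(c\ge1\),
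\[
\mu(\bar A,\bar B)\ge\frac{e^{-2\delta c-\pi^2/(3\delta)}}{4(d+1)}=\frac{e^{-(2+\pi^2/3)\sqrt c}}{4(d+1)}\ge\frac{e^{-6\sqrt c}}{4(d+1)}.
\]
For \(c=0\) the product is empty and every \(\omega_v=1\), so the same bound holds. \qed

\medskip
\textit{Proof of Theorem \ref{t:extra}}: Form the cacti. Label the states of each stem \(1,2,\dots\) in order. For a cycle \(C\), let \(D\) be the total length of the cycles that are its proper ancestors, and label its states \(D+1,\dots,D+\abs C\), starting at the entry. Among the \(h\) classes of labels modulo \(h\), let \(S\) be one of least cost. It satisfies the cost bound.

Replace the SDR edge entering each \(v\in S\) by the new input-connection. Each old stem, and each cycle that meets \(S\), breaks into stems with at most \(2h-1\) states. The other cycles keep their entry edges. A descending path of surviving cycles carries consecutive labels that avoid one class modulo \(h\), so it has fewer than \(h\) states. In the new cacti, every descending path of blocks therefore has at most \(n=3h\) vertices.

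Consider one new cactus. Give its cycles distinct numbers \(s(C)\in\{0,\dots,d-1\}\), and let \(j(C)\in\{1,\dots,n-1\}\) be the depth of \(C\) in the tree of blocks. Put
\[
\tau_C=j(C)+s(C)/d,\qquad\omega_v=e^{-\tau_C/n}\quad(v\in C),
\]
and put \(\omega_v=1\) on the stem. Write \(\abs\lambda=e^{-x/n}\), so that \(q_C=e^{-\abs{\tau_C-x}/n}\).

At most one cycle has \(\abs{\tau_C-x}<1/(2d)\). If there is one, take its entry as the pivot. Then \(0<x<n\), every \(\abs{\xi_v}\) lies in \([e^{-1},e]\), and \(G\le(2e)^n\). If there is none, take the last vertex of the stem as the pivot when \(\abs\lambda\le1\), and take \(u\) when \(\abs\lambda>1\). Then \(G\le2\). Lemma \ref{l:sweep} applies in both cases, because \(\xi_v\) is constant on each cycle.

A descending path contains at most one cycle of each depth. Off the spine, the at most three cycles of such a path with \(\abs{j(C)-\lfloor x\rfloor}\le1\) have \((1-q_C)^{-1}\le4dn\). The others have \(\abs{\tau_C-x}\ge\abs{j(C)-\lfloor x\rfloor}-1\). By \eqref{e:newman}, \(H\le(4dn)^3e^{\pi^2n/3}\). All the \(\omega_v\) are at least \(e^{-1}\), so \eqref{e:norms} gives
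\[
\mu\ge\frac1{e\,(d+1)(2e)^n(4dn)^3e^{\pi^2n/3}}\ge\frac{e^{-6.1n}}{348\,d^4}\ge d^{-4}e^{-25h}.
\]
This proves the theorem. \qed

\medskip
\textit{Proof of Corollary \ref{c:law}}: The lower bound is Theorem \ref{t:obstruction}, starting from the single connection at the hub. For \(t\le\sqrt d\), the upper bound follows from Theorem \ref{t:general}. For \(t>\sqrt d\), apply Theorem \ref{t:extra} with unit costs and \(h=\lceil d/t\rceil\). Then \(\abs S\le t\) and \(25h\le52d/(t+\sqrt d)\). \qed

\medskip
\textit{Proof of Corollary \ref{c:design}}: The three cases follow by applying Theorems \ref{t:loops} and \ref{t:general} to each \(B'\in\mathcal K\). For the last assertion, take \(A\) from Theorem \ref{t:obstruction} with \(t=\lfloor d/(300K\ln d)\rfloor\), and let \(B\) be the diagonal \(d\times d\) pattern. Problem \eqref{Peta} is feasible because \(\mu^*(A,B)\ge1\). For large \(d\) we have \(\sqrt d\le t\le d/30\), and every \(B'\) with at most \(t\) connections has margin at most \(5d^{-15K/13}<d^{-K}\). \qed

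\medskip
\textit{Proof of Remark \ref{r:real}}: Only the upper bound needs proof, and we may assume \(\mu>0\). Let \(\lambda=a+\mathrm ib\) and \(y\) attain the minimum in \eqref{e:eising}. If \(\abs b\le4\sqrt\mu\), the real matrix \([\bar A-aI,\bar B]\) has least singular value at most \(5\sqrt\mu\), and we are done.

Otherwise write \(y=y_1+\mathrm iy_2\) with \(y_1,y_2\) real. Since \(\abs a\le d+1\), the imaginary part of the residual gives \(\abs b\,\norm{y_1}\le\mu+3d\norm{y_2}\). One of \(\norm{y_1},\norm{y_2}\) is at least \(1/2\), so \(\norm{y_2}\ge\sqrt\mu/(3d)\). The same holds for every multiple \(e^{\mathrm i\phi}y\). Hence the least singular value of \([y_1,y_2]\) is at least \(\sqrt\mu/(3d)\). A real perturbation of norm at most \(3d\sqrt\mu\) therefore cancels both the real and the imaginary part of the residual. \qed

\end{document}
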